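\documentclass[reqno,a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{setup}[theorem]{Setup}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Dc}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gb}{G^{\mathrm{bar}}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The Convexification Gap in Weak Transport and\\ a Shapley--Folkman Theorem in Wasserstein Space}
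\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Acciaio, Beiglb\"ock and Pammer showed that the cost of a weak transport problem can be replaced by its convex hull without changing the value, provided the first marginal has no atoms. We ask how much the value can change when there are atoms. For Wasserstein--Lipschitz costs and targets in $[0,1]^d$, we determine the largest possible gap for every first marginal, up to constants depending only on $d$. For $n$ equal atoms it is of order $\sqrt{\log n}/n$ on the line and $n^{-1/d}$ for $d\ge2$. In general it is an explicit function of the masses of the atoms, which in the plane contains an entropy term.

The proof rests on a sharp Shapley--Folkman theorem for the Wasserstein distance. For barycentric costs we obtain smaller bounds. In particular, in a fixed-income market the error made by pricing with one-factor models is governed by the largest atom alone.

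\medskip
\noindent\emph{keywords:} weak transport problem, duality gap, Shapley--Folkman theorem, robust pricing
\end{abstract}

\section{Introduction}

In the weak transport problem of \citet{GRST17}, the cost of moving the mass at a point $x$ is a function $C(x,\pi_x)$ of the law $\pi_x$ of its destination. The basic results on existence and duality assume that $C(x,\cdot)$ is convex, see \citet{ABC19} and \citet{BBP19}. A non-convex cost arises in the work of \citet{ABP21} on robust pricing in a fixed-income market. They prove that a continuous cost and its convex hull $C^{**}$ give the same value whenever the first marginal $\mu$ has no atoms.

The marginals used in computations do have atoms, since they come from samples, grids, or finitely many quoted strikes. The two values may then differ, and duality only gives access to the convexified one. The purpose of this paper is to determine how far apart they can be.

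We are not aware of an earlier estimate for this gap. \citet{BPRS25} treat non-convex costs for arbitrary $\mu$, but do so by passing to the relaxed problem. The classical bounds for non-convex separable problems, due to \citet{St69} and \citet{AE76}, grow with the number of linear constraints, whereas a prescribed marginal imposes infinitely many. Dimension-free bounds, such as those of \citet{Ca75} and \citet{BLOPW23}, are set in Hilbert spaces and use independent sampling. In our problem independent sampling gives the wrong order in dimensions one and two.

\subsection{Weak transport setting}

\begin{setup}\label{setup}
Let $\X$ be a Polish space, $\Y=[0,1]^d$, $\mu\in\Pc(\X)$ and $\nu\in\Pc(\Y)$. The atoms of $\mu$ are $x_1,x_2,\dots$, with masses $m_1\ge m_2\ge\cdots$. If there are finitely many, the sequence of masses is continued by zeros. A cost $C\colon\X\times\Pc(\Y)\to\R$ is called \emph{admissible} if it is bounded, Borel, and satisfies
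\[
|C(x,p)-C(x,q)|\le\W_1(p,q)\qquad\text{for all }x,p,q,
\]
where $\W_1$ is the Wasserstein distance for the Euclidean metric.
\end{setup}

Let $\Pi(\mu,\nu)$ be the set of couplings, $(\pi_x)_x$ the disintegration of $\pi$ with respect to $\mu$, and $C^{**}(x,\cdot)$ the lower semicontinuous convex hull of $C(x,\cdot)$. We put
\[
V_C(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int C(x,\pi_x)\,\mu(dx),\qquad
\gap(C,\mu,\nu):=V_C(\mu,\nu)-V_{C^{**}}(\mu,\nu).
\]
For continuous $C$ this is also the duality gap of the non-convex problem, by \citet[Theorem~3.5 and Proposition~3.8]{ABP21}. The quantity we study is
\[
G_d(\mu):=\sup\{\gap(C,\mu,\nu): C\text{ admissible},\ \nu\in\Pc(\Y)\}.
\]
The supremum is unchanged if only jointly continuous costs are allowed, see Section~\ref{ss:notation}. Theorem~3.9 of \citet{ABP21} thus gives $G_d(\mu)=0$ when $m_1=0$. The symbols $\lesssim$ and $\asymp$ will hide positive constants that depend only on $d$.

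\subsection{The size of the gap}

Write $s_j:=2^jm_{2^j}^2$ and $s:=\sum_{j\ge0}s_j$, so that $s\asymp\sum_km_k^2$. Define
\begin{equation}\label{eq:R}
R_d(\mu):=
\begin{cases}
\Big(\sum_{k\ge1}m_k^2/k\Big)^{1/2},&d=1,\\[2mm]
\Big(\sum_{j\ge0}s_j\log(es/s_j)\Big)^{1/2},&d=2,\\[2mm]
\Big(\sum_{k\ge1}m_k^{d/(d-1)}\Big)^{(d-1)/d},&d\ge3,
\end{cases}
\end{equation}
where terms with $s_j=0$ are omitted. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $d\ge1$ and every $\mu\in\Pc(\X)$ we have $G_d(\mu)\asymp R_d(\mu)$.
\end{theorem}

\begin{example}
If $\mu$ is uniform on $n\ge2$ points, then
\[
G_1(\mu)\asymp\frac{\sqrt{\log n}}{n},\qquad G_d(\mu)\asymp n^{-1/d}\quad(d\ge2).
\]
The logarithm in the planar formula matters only if the atoms have many different sizes. If $\mu$ consists of $n$ atoms with $m_k$ proportional to $k^{-1/2}$, then for large $n$
\[
G_2(\mu)\asymp\sqrt{\frac{\log n\,\log\log n}{n}},\qquad\text{while}\qquad
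\Big(\sum_km_k^2\Big)^{1/2}\asymp\sqrt{\frac{\log n}{n}}.
\]
Hence the formula for $d\ge3$ does not extend to the plane.
\end{example}

The costs that occur in the fixed-income problem are \emph{barycentric}, that is, of the form $C(x,p)=c(x,b(p))$, where $b(p)$ is the mean of $p$. For bounded Borel $c$, admissibility means that $c(x,\cdot)$ is $1$-Lipschitz. The hull $C^{**}$ is still taken in the variable $p$. Let $\Gb_d(\mu)$ be the supremum of the gap over all $\nu$ and all admissible barycentric costs.

\begin{theorem}\label{thm:bary}
Assume that $m_1>0$.
\begin{enumerate}[label=(\alph*)]
\item We have $m_1/2\le\Gb_1(\mu)\le2m_1$. If $\mu$ is uniform on $n$ points, then $\Gb_1(\mu)=1/(2n)$.
\item We have $m_1/2\le\Gb_2(\mu)\lesssim m_1\log(2/m_1)$.
\item For $d\ge3$ we have $\Gb_d(\mu)\lesssim m_1^{2/d}$. If $\mu$ is uniform on $n$ points, then $\Gb_d(\mu)\asymp n^{-2/d}$.
\end{enumerate}
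\end{theorem}

For $d\ge2$ this is less complete than Theorem~\ref{thm:main}. We do not know whether the logarithm in (b) is needed, and (c) is sharp only as a function of the largest atom.

\subsection{Shapley--Folkman formulation}

Convexifying the cost amounts to letting each atom $x_i$ use a mixture of several laws. To return to the original problem, one has to select a single law for each atom while almost preserving the second marginal. For a signed measure $\sigma$ on $\Y$ of total mass zero, let
\[
\|\sigma\|:=\sup\{\sigma(f):f\text{ is $1$-Lipschitz}\},\qquad\text{where }\sigma(f):=\int f\,d\sigma .
\]
Thus $\|p-q\|=\W_1(p,q)$. Theorem~\ref{thm:main} will follow from the next result.

\begin{theorem}\label{thm:SF}
In Setup~\ref{setup} the following hold.
\begin{enumerate}[label=(\alph*)]
\item For all $n$ and all $Q_1,\dots,Q_n\in\Pc(\Pc(\Y))$ there are random measures $p_i\sim Q_i$, defined on a common probability space, such that
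\[
\E\Big\|\sum_{i\le n}m_i(p_i-\E p_i)\Big\|\lesssim R_d(\mu).
\]
\item There are $n$ and $p_1^\pm,\dots,p_n^\pm\in\Pc(\Y)$ such that, for all signs $\eps_i\in\{-1,1\}$,
\[
\Big\|\sum_{i\le n}\eps_im_i(p_i^+-p_i^-)\Big\|\gtrsim R_d(\mu).
\]
\end{enumerate}
\end{theorem}

Suppose that $m_1+\dots+m_n=1$ and let $A_1,\dots,A_n\subseteq\Pc(\Y)$ be non-empty. By (a), the Minkowski average $\sum_im_iA_i$ has Hausdorff distance $\lesssim R_d(\mu)$ from its convex hull. By (b), this order is reached by two-point sets, whatever the weights. In this sense Theorem~\ref{thm:SF} is the sharp Shapley--Folkman theorem for $\W_1$ on the cube.

For $d\le2$ the measures in (a) cannot be taken independent. Indeed, the empirical measure of $n$ independent uniform points has an error of order $n^{-1/2}$ on the line, and of order $\sqrt{\log n/n}$ in the plane by \citet{AKT84}. When the weights are equal and each $A_i$ consists of all Dirac masses, the Hausdorff distance above is the worst-case error of uniform quantization, see \citet{Ch18}. That special case has order $1/n$ on the line, without a logarithm.

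Several ideas in the proofs come from discrepancy theory. Rounding through vertices of polytopes goes back to the Shapley--Folkman lemma and to \citet{BF81}; see \citet{Ba19} for a martingale version. The lower bound adapts the orthogonal functions of \citet{Ro54} and the stopped test functions of \citet{AKT84}. For barycentric costs we use the partial colourings of \citet{Be81}, the halving argument of \citet{LSV86}, and the quantile rounding of \citet{ST93}. The main work is to control how errors at different scales add up, which is what produces the three cases in \eqref{eq:R}.

\subsection{Organisation of the paper}

Section~\ref{sec:finance} applies Theorem~\ref{thm:bary} to the fixed-income market. Section~\ref{sec:WOT} contains the proofs of the three theorems and uses no financial terminology.

\section{Robust pricing with finitely many strikes}\label{sec:finance}

We recall the market of \citet{ABP21}. Let $p(t,T)$ be the price at time $t$ of the bond with maturity $T$, let $T_1<T_2<T_3$, and set
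\[
X_1=\frac1{p(T_1,T_2)},\qquad Y_1=\frac{p(T_1,T_3)}{p(T_1,T_2)},\qquad Y_2=p(T_2,T_3).
\]
Caplet prices determine the laws $\mu$ of $X_1$ and $\nu$ of $Y_2$ under the $T_2$-forward measure. The robust price $\hat P_F$ of a discounted payoff $\hat\Phi(X_1,Y_1)$ is the supremum of its expectation over all filtered models with these marginals in which $Y_1=\E[Y_2|\mathcal F_{T_1}]$.

Call a model \emph{one-factor} if $p(T_1,T_3)$ is a function of $p(T_1,T_2)$. Then $Y_1=\E[Y_2|X_1]$, so the supremum over one-factor models is
\[
\hat P_1:=\sup_{\pi\in\Pi(\mu,\nu)}\int\hat\Phi(x,b(\pi_x))\,\mu(dx).
\]
Proposition~1.5 of \citet{ABP21} gives $\hat P_F=\hat P_1$ for atomless $\mu$. If finitely many strikes are quoted and their prices are interpolated linearly, then $\mu$ is atomic and this equality can fail.

\begin{example}
Take the caplet-type payoff $\hat\Phi(x,y)=(y-x)^+$, with $\mu=\delta_1$ and $\nu=\frac12(\delta_{1-h}+\delta_{1+h})$ for some $0<h<1$. A one-factor model has $Y_1=1$, so $\hat P_1=0$. Revealing $Y_2$ at time $T_1$ gives $\hat P_F=h/2$.
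\end{example}

\begin{corollary}\label{cor:finance}
Let $\nu$ be supported in an interval $[y_0,y_0+D]$. Assume that $\hat\Phi$ is Borel, that $\hat\Phi(\cdot,y_0)\in L^1(\mu)$, and that each $\hat\Phi(x,\cdot)$ is $L$-Lipschitz on this interval. Then
\[
0\le\hat P_F-\hat P_1\le2LD\,\max_x\mu(\{x\}).
\]
If $\mu$ is uniform on finitely many points, the factor $2$ can be replaced by $1/2$. No factor below $1/2$ is valid for any $\mu$ that has an atom.
\end{corollary}

\begin{proof}
By \citet[Proposition~3.3]{ABP21}, $-\hat P_F$ is the value of the relaxed problem \eqref{eq:relaxed} below for the cost $-\hat\Phi(x,b(p))$. This holds for arbitrary $\mu$. Subtract $\hat\Phi(x,y_0)$ from the payoff, rescale, and apply Theorem~\ref{thm:bary}(a).
\end{proof}

\section{Weak optimal transport with atoms}\label{sec:WOT}

\subsection{Notation and setting}\label{ss:notation}

For $Q\in\Pc(\Pc(\Y))$ we write $I(Q):=\int p\,Q(dp)$. The Lebesgue measure of a set $S$ is denoted by $|S|$.

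\subsubsection{The relaxed problem}

Let $\Lambda(\mu,\nu)$ be the set of all $P\in\Pc(\X\times\Pc(\Y))$ with first marginal $\mu$ and $\int p\,P(dx,dp)=\nu$. We use two results of \citet{ABP21}. By their Proposition~3.8, every bounded measurable cost that is lower semicontinuous in $p$ satisfies
\begin{equation}\label{eq:relaxed}
V_{C^{**}}(\mu,\nu)=\inf_{P\in\Lambda(\mu,\nu)}\int C\,dP.
\end{equation}
By their Theorem~3.9, applied with a bounded metric on $\X$, the gap vanishes if $\mu$ is atomless and $C$ is bounded and continuous.

For admissible $C$, the map $x\mapsto C(x,\cdot)$ is Borel with values in the compact convex set of $1$-Lipschitz functions bounded by $\sup|C|$. By the theorems of Lusin and Dugundji, it agrees with a continuous map into the same set outside a set of $\mu$-measure at most $\eps$. This modification changes $V_C$ and \eqref{eq:relaxed} by at most $2\eps\sup|C|$. Hence continuous costs suffice in the definition of $G_d$, and likewise in that of $\Gb_d$. It also follows that the gap vanishes for all admissible costs if $\mu$ is atomless. From now on we assume $m_1>0$.

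\begin{lemma}\label{lem:finite}
Let $C$ be admissible and $\delta\ge0$. Suppose that for every $n$ with $m_n>0$ and all $Q_1,\dots,Q_n\in\Pc(\Pc(\Y))$ there are $\pi_1,\dots,\pi_n\in\Pc(\Y)$ with
\[
\sum_{i\le n}m_i\pi_i=\sum_{i\le n}m_iI(Q_i),\qquad
\sum_{i\le n}m_iC(x_i,\pi_i)\le\sum_{i\le n}m_i\int C(x_i,p)\,Q_i(dp)+\delta.
\]
Then $\gap(C,\mu,\nu)\le\delta$ for every $\nu$.
\end{lemma}

\begin{proof}
Let $P\in\Lambda(\mu,\nu)$ have disintegration $(P_x)_x$. We define a coupling separately on three parts of $\X$, each time preserving the integral of $I(P_x)$ over that part.

On $\{x_1,\dots,x_n\}$ we apply the hypothesis with $Q_i=P_{x_i}$. On the remaining atoms we take $\pi_x=I(P_x)$. As $\Pc(\Y)$ has diameter $\sqrt d$, this adds at most $\sqrt d\sum_{i>n}m_i$ to the cost of $P$. The normalized restriction of $\mu$ to the rest of $\X$ is atomless, so there the added cost can be made arbitrarily small. Letting $n$ increase and using \eqref{eq:relaxed} proves the claim.
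\end{proof}

\subsubsection{A common form of the three cases}

For $t\in[0,1]$ let
\[
\omega(t):=\begin{cases}t,&d=1,\\ t\log(e/t),&d=2,\\ t^{1/(d-1)},&d\ge3,\end{cases}
\qquad\Theta(t):=t\,\omega(t).
\]
The function $\omega$ increases from $\omega(0)=0$ to $\omega(1)=1$. Consequently
\begin{equation}\label{eq:theta}
t\,\omega(t')\le\Theta(t)+\Theta(t'),\qquad\Theta(t/M)\le\Theta(t)/M\quad\text{for }M\ge1.
\end{equation}
For a summable sequence $a=(a_j)\ne0$ of non-negative numbers, let $|a|_\Theta$ be the unique $\lambda\ge\max_ja_j$ with $\sum_j\Theta(a_j/\lambda)=1$. We will use the sequence
\[
a_j:=2^{j(1-1/d)}m_{2^j},\qquad j\ge0,
\]
which is summable because $m_k\le1/k$.

\begin{lemma}\label{lem:orlicz}
We have $R_d(\mu)\asymp|a|_\Theta$.
\end{lemma}

\begin{proof}
Let $\lambda=|a|_\Theta$. For $d=1$ we have $\lambda^2=\sum_jm_{2^j}^2$. For $d\ge3$ and $q=d/(d-1)$ we have $\lambda^q=\sum_j2^jm_{2^j}^q$. In both cases the claim follows by Cauchy condensation.

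For $d=2$ we have $a_j^2=s_j$ and $\lambda^2=\sum_js_j\log(e\lambda/a_j)$. Put $z=\lambda^2/s\ge1$ and $H=\sum_j(s_j/s)\log(s/s_j)\ge0$. Then $z=1+\frac12\log z+\frac12H$. Since $0\le\log z\le z-1$, we get $1+H/2\le z\le1+H$. It remains to note that $R_2(\mu)^2=s(1+H)$.
\end{proof}

\subsection{Rounding in Wasserstein space}\label{ss:upper}

We begin with a randomized form of the Shapley--Folkman lemma. A probability is called \emph{mixed} if it is not a Dirac mass.

\begin{lemma}\label{lem:vertex}
Let $(Q_i)_{i\in A}$ be a finite family of finitely supported probabilities, and let $N$ linear functionals of this family be given. Then there is a random family $(Q_i')_{i\in A}$, taking finitely many values, with $\E Q_i'=Q_i$ and the following properties: $\supp Q_i'\subseteq\supp Q_i$, the $N$ functionals keep their values, and at most $N$ of the $Q_i'$ are mixed.
\end{lemma}

\begin{proof}
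The families satisfying the support condition and the $N$ equations form a polytope. Write $(Q_i)$ as an average of its vertices. Suppose that a point of the polytope has $N+1$ mixed components. In each of them, mass can be moved in either direction between two points of the support. Some non-trivial combination of these $N+1$ moves preserves the $N$ equations, so the point is not a vertex.
\end{proof}

Fix an integer $K\ge1$. A \emph{step measure} is a signed measure whose density is constant on each dyadic cube of side $2^{-K}$. For a dyadic cube $S$, let $\ell(S)$ be its side and $\hat S$ its parent. We represent step measures by vector fields, which allows errors at different scales to cancel.

\begin{lemma}\label{lem:flow}
There is a linear map $\sigma\mapsto v_\sigma$ from step measures of total mass zero to bounded vector fields on $\Y$ such that $\|\sigma\|\le\int|v_\sigma|\,dy$. For $d=1$ it satisfies $|v_\sigma(y)|=|\sigma([0,y])|$. For $d\ge2$ it satisfies
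\begin{equation}\label{eq:flow}
|v_\sigma|\lesssim\sum_S\ell(S)^{1-d}\,|\sigma(S)|\,1_{\hat S},
\end{equation}
where the sum runs over the dyadic cubes with $2^{-K}\le\ell(S)\le1/2$.
\end{lemma}

\begin{proof}
It suffices to achieve $\sigma(f)=\int\nabla f\cdot v_\sigma\,dy$ for smooth $f$. For $d=1$ take $v_\sigma(y)=-\sigma([0,y])$.

For $d\ge2$ let $\gamma_S$ be the uniform probability on $S$. Telescoping over the generations gives $\sigma=\sum_S\sigma(S)(\gamma_S-\gamma_{\hat S})$. Let $z$ be the common vertex of $S$ and $\hat S$, and put $S_r=z+r(\hat S-z)$, so that $S_{1/2}=S$ and $S_1=\hat S$. Differentiating $\gamma_{S_r}(f)$ in $r$ yields
\[
(\gamma_S-\gamma_{\hat S})(f)=\int\nabla f\cdot g_S\,dy,\qquad
g_S(y):=-\int_{1/2}^1\frac{y-z}{r\,|S_r|}\,1_{S_r}(y)\,dr.
\]
We have $|g_S|\lesssim\ell(S)^{1-d}1_{\hat S}$, so $v_\sigma:=\sum_S\sigma(S)g_S$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SF}(a)]
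The space $\Pc(\Y)$ is compact, and both $I$ and the norm in the statement are continuous for weak convergence. The assertion therefore passes to limits of the $Q_i$. We may thus assume that each $Q_i$ is supported on finitely many step measures, with a common $K$. No constant below depends on $K$ or $n$.

List the cubes of side $2^{-K}$ so that each larger dyadic cube consists of consecutive ones. Within each small cube, order the points by their first coordinate. This defines a map $\iota\colon\Y\to[0,1]$ that preserves Lebesgue measure. Every dyadic cube of side at least $2^{-K}$ is, up to a null set, the preimage of an interval. For $d=1$ we let $\iota$ be the identity.

\emph{Step 1: the rounding.} Choose $J$ with $n<2^{J+1}$. We update the family $(Q_i)$ in stages $j=J,J-1,\dots,0$, so that after stage $j$ fewer than $2^j$ of the $Q_i$ with $i\ge2^j$ are mixed.

At the start of stage $j$, let $A_j$ be the set of $i\ge2^j$ for which $Q_i$ is currently mixed. It has at most $2^j+2^{j+1}$ elements. With $w_j:=m_{2^j}$, the measure
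\[
\tau_j:=\sum_{i\in A_j}m_iI(Q_i)
\]
therefore has mass at most $3\cdot2^jw_j$. As $\iota_*\tau_j$ has no atoms, there are $2^j-1$ points $r_l$ that cut $[0,1]$ into $2^j$ intervals of equal $\iota_*\tau_j$-mass. Apply Lemma~\ref{lem:vertex}, conditionally on the earlier stages, to $(Q_i)_{i\in A_j}$ and the functionals $\sum_{i\in A_j}m_iI(Q_i)(\{\iota\le r_l\})$. At most $2^j-1$ of the updated laws are mixed, as required.

Let $\sigma_j$ be the resulting change of $\tau_j$. The distribution functions of $\iota$ before and after the update agree at the points $r_l$. Hence
\begin{equation}\label{eq:stage}
|\sigma_j(\{\iota\le r\})|\le3w_j\quad\text{for all }r,\qquad|\sigma_j|(\Y)\le6\cdot2^jw_j.
\end{equation}
After stage $0$, each law is a Dirac mass $\delta_{p_i}$. All updates have conditional mean zero. So $p_i$ has the original law $Q_i$, the sequence $\sigma_J,\dots,\sigma_0$ consists of martingale differences, and
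\[
\sum_{i\le n}m_i(p_i-\E p_i)=\sum_j\sigma_j .
\]
Put $v_j:=v_{\sigma_j}$. By linearity, $v_J(y),\dots,v_0(y)$ are martingale differences for each $y$. The inequality of \citet{Da70} bounds $\E|\sum_j\xi_j|$ by a universal multiple of $\E(\sum_j\xi_j^2)^{1/2}$ for real martingale differences $\xi_j$. Applying it to each coordinate, we obtain from Lemma~\ref{lem:flow}
\begin{equation}\label{eq:square}
\E\Big\|\sum_j\sigma_j\Big\|\lesssim\E\int_\Y\Big(\sum_j|v_j|^2\Big)^{1/2}dy.
\end{equation}
If $d=1$, then $|v_j|\le3w_j=3a_j$ by \eqref{eq:stage}, and Lemma~\ref{lem:orlicz} finishes the proof. From now on let $d\ge2$ and $q=d/(d-1)$.

\emph{Step 2: a weak-type bound for one stage.} We claim that, for every outcome,
\begin{equation}\label{eq:weak}
|\{|v_j|>u\}|\lesssim(a_j/u)^q\qquad\text{for all }u>0.
\end{equation}
We may assume $w_j>0$. Fix $r>0$ and split the sum \eqref{eq:flow} according to whether $\ell(S)>r$. By \eqref{eq:stage} we have $|\sigma_j(S)|\le6w_j$ for every $S$ in this sum. The cubes with $\ell(S)>r$ thus contribute at most $\kappa w_jr^{1-d}$ to $|v_j|$ almost everywhere, where $\kappa$ depends only on $d$. The contribution of the other cubes has integral
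\[
\lesssim\sum_{\ell(S)\le r}\ell(S)\,|\sigma_j(S)|\lesssim r\,2^jw_j.
\]
Choose $r$ so that $\kappa w_jr^{1-d}=u/2$. Markov's inequality gives
\[
|\{|v_j|>u\}|\lesssim r\,2^jw_j/u\lesssim2^j(w_j/u)^q=(a_j/u)^q.
\]

\emph{Step 3: summing the stages.} Let $\lambda=|a|_\Theta$ and $t_j=a_j/\lambda\le1$. Recall that $q=2$ for $d=2$, and that $1<q<2$ for $d\ge3$. From \eqref{eq:weak} we get
\begin{align*}
\int(|v_j|\wedge\lambda)^2\,dy&\lesssim\int_0^\lambda u\min\{1,(a_j/u)^q\}\,du\lesssim\lambda^2\Theta(t_j),\\
\int(|v_j|-\lambda)^+\,dy&\lesssim\int_\lambda^\infty(a_j/u)^q\,du\lesssim\lambda t_j^q\le\lambda\Theta(t_j).
\end{align*}
Since $\sum_j\Theta(t_j)\le1$, the triangle and Cauchy--Schwarz inequalities yield
\[
\int\Big(\sum_j|v_j|^2\Big)^{1/2}dy
\le\Big(\sum_j\int(|v_j|\wedge\lambda)^2\,dy\Big)^{1/2}+\sum_j\int(|v_j|-\lambda)^+\,dy\lesssim\lambda.
\]
We conclude by \eqref{eq:square} and Lemma~\ref{lem:orlicz}.
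\end{proof}

\subsection{Sharpness and the gap for general costs}\label{ss:lower}

For a cube $S$ with centre $z_S$, let $\beta_S$ be $\delta_{z_S}$ minus the uniform probability on the vertices of $S$. This signed measure annihilates affine functions. In dimensions one and two we test such measures against the following functions. We write $\osc_Sg:=\sup_{y,y'\in S}|g(y)-g(y')|$.

\begin{lemma}\label{lem:bump}
Let $d\in\{1,2\}$ and $t\in[0,1]$. There is a smooth function $\phi_t$ with compact support in $(-\frac12,\frac12)^d$ such that
\begin{equation}\label{eq:bump1}
0\le\phi_t\le\phi_t(0)=\omega(t),\qquad|\nabla\phi_t|\lesssim1,\qquad\int|\Delta\phi_t|\,dz\lesssim t.
\end{equation}
Moreover, if $[-\frac12,\frac12]^d$ is divided into a grid of cubes $S$ of side $h$, then
\begin{equation}\label{eq:bump2}
\sum_S|S|\osc_S\nabla\phi_t\lesssim h,\qquad\sum_S|\beta_S(\phi_t)|\lesssim h^{2-d}\omega(t).
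\end{equation}
\end{lemma}

\begin{proof}
Put $\phi_0=0$ and let $t>0$. Fix a smooth $\chi\colon\R^d\to[0,1]$ that equals $1$ for $|z|\le1/4$ and has compact support in $\{|z|<1/2\}$. For any smooth $\phi$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\osc_S\nabla\phi\lesssim h\sup_S|D^2\phi|,\qquad|\beta_S(\phi)|\lesssim h^2\sup_S|D^2\phi|.
\end{equation}
For $d=1$ this shows that $\phi_t=t\chi$ has all the stated properties.

For $d=2$ take
\[
\phi_t(z)=t\,\chi(z)\log\frac{e}{\sqrt{t^2+|z|^2}}.
\]
Then $|\nabla\phi_t|\lesssim t/(t+|z|)$ and $|D^2\phi_t|\lesssim t/(t+|z|)^2$. The Laplacian of the logarithm is $-2t^2/(t^2+|z|^2)^2$, which has integral $-2\pi$ over $\R^2$. The terms containing derivatives of $\chi$ are $O(t)$. This proves \eqref{eq:bump1}.

Boundedly many grid cubes lie within distance $h$ of the origin. By \eqref{eq:bump1}, each contributes $O(h^2)$ to the first sum in \eqref{eq:bump2} and at most $\omega(t)$ to the second. On each of the other cubes, $t+|z|$ varies by a bounded factor. Summing over these cubes gives
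\[
\sum_Sh^2\sup_S|D^2\phi_t|\lesssim\int_{|z|\le1}\frac{t}{(t+|z|)^2}\,dz\lesssim\omega(t)\le1.
\]
Together with \eqref{eq:taylor} this proves \eqref{eq:bump2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SF}(b)]
If $0\le w\le m_i$ and $S\subseteq\Y$ is a cube, then $w\beta_S=m_i(p_i^+-p_i^-)$ for suitable probabilities $p_i^\pm$. It thus suffices to assign such measures to finitely many indices. For the other indices we take $p_i^+=p_i^-$.

\emph{The case $d\ge3$.} Let $q=d/(d-1)$. Choose $n$ with $m_n>0$ such that $Z:=\sum_{i\le n}m_i^q\ge\frac12\sum_im_i^q$. Let $\ell_i$ be the largest power of $2$ not exceeding $(m_i^q/Z)^{1/d}$. Since $\sum_{i\le n}\ell_i^d\le1$, we can place dyadic cubes $S_i\subseteq\Y$ of side $\ell_i$ with disjoint interiors, starting with the largest. Assign $m_i\beta_{S_i}$ to the index $i$. The function $f=\sum_i\eps_i\dist(\cdot,\R^d\setminus S_i)$ is $1$-Lipschitz. As $1+q/d=q$, we find
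\[
\sum_i\eps_im_i\beta_{S_i}(f)=\frac12\sum_im_i\ell_i\ge\frac14Z^{1-1/d}\gtrsim R_d(\mu).
\]

\emph{The case $d\in\{1,2\}$, Step 1: the measures.} Let $L=2^\theta$, where the integer $\theta\ge1$ will be fixed in Step~3. Until then, implicit constants do not depend on $L$. For $k\ge0$ let $\Dc_k$ be the grid of $L^{kd}$ cubes of side $L^{-k}$ in $\Y$, and set
\[
w_k:=m_{2L^{kd}-1},\qquad\alpha_k:=L^{k(d-1)}w_k,\qquad\lambda:=|\alpha|_\Theta,\qquad t_k:=\alpha_k/\lambda.
\]
We have $a_0=\alpha_0$, and $a_j\le L\alpha_k$ whenever $\theta dk<j\le\theta d(k+1)$. The second inequality in \eqref{eq:theta} therefore gives
\begin{equation}\label{eq:compare}
|a|_\Theta\le(\theta d+1)L\lambda.
\end{equation}
Choose $N$ with $\Sigma:=\sum_{k\le N}\Theta(t_k)\ge1/2$. For $k\le N$, assign the measures $w_k\beta_S$, $S\in\Dc_k$, to the indices $L^{kd}\le i<2L^{kd}$. These blocks of indices are disjoint, and $m_i\ge w_k$ on the $k$-th block. Given signs $\eps_S$, we have to bound the norm of $\sum_{k\le N}\sigma_k$ from below, where
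\[
\sigma_k:=w_k\sum_{S\in\Dc_k}\eps_S\beta_S.
\]

\emph{Step 2: the test function.} Let $M$ be a constant to be chosen in this step. Starting from $F_0=0$, call $S\in\Dc_k$ \emph{good} if $\sup_S|\nabla F_k|\le M$, and put
\[
f_k(y):=\sum_{S\in\Dc_k\text{ good}}\eps_SL^{-k}\phi_{t_k}\big(L^k(y-z_S)\big),\qquad F_{k+1}:=F_k+f_k.
\]
The function $f_k$ vanishes outside the good cubes, and $|\nabla f_k|\lesssim1$. By induction, every $F_k$ has Lipschitz constant at most $M+O(1)$.

We show that $M$ can be chosen so that at least half of the cubes in each $\Dc_k$ are good. By \eqref{eq:bump1} we have $|f_k|\le L^{-k}\omega(t_k)$ and $\int|\Delta f_l|\lesssim L^lt_l$. Integrating by parts and using \eqref{eq:theta}, we get for $l\le k$
\[
\Big|\int\nabla f_k\cdot\nabla f_l\,dy\Big|\lesssim L^{l-k}t_l\,\omega(t_k)\le L^{l-k}\big(\Theta(t_k)+\Theta(t_l)\big).
\]
Since $\sum_k\Theta(t_k)=1$, it follows that $\int|\nabla F_k|^2\,dy\lesssim1$. The first estimate in \eqref{eq:bump2}, applied to each $f_l$ with $h=L^{l-k}$, gives
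\[
\sum_{S\in\Dc_k}|S|\osc_S\nabla F_k\lesssim\sum_{l<k}L^{l-k}\le1.
\]
Combining the two bounds, we obtain
\[
\sum_{S\in\Dc_k}|S|\sup_S|\nabla F_k|\le\int|\nabla F_k|\,dy+\sum_{S\in\Dc_k}|S|\osc_S\nabla F_k\le M_0.
\]
These estimates hold no matter which cubes were declared good, so $M_0$ depends only on $d$. By Markov's inequality, $M:=2M_0$ has the required property.

\emph{Step 3: the pairing.} If $l>k$, then $\sigma_k$ is carried by vertices of the grid $\Dc_l$, because $L$ is even. Hence $\sigma_k(f_l)=0$. For $l=k$, every good cube contributes $w_kL^{-k}\omega(t_k)$, so that
\[
\sigma_k(f_k)\ge\tfrac12\alpha_k\omega(t_k)=\tfrac12\lambda\Theta(t_k).
\]
For $l<k$, we apply the second estimate in \eqref{eq:bump2} in each of the $L^{ld}$ cubes of $\Dc_l$ and find
\[
|\sigma_k(f_l)|\lesssim w_kL^{ld}L^{-l}L^{(l-k)(2-d)}\omega(t_l)=\lambda L^{l-k}t_k\,\omega(t_l).
\]
By \eqref{eq:theta}, the sum of these terms over $l<k\le N$ is $\lesssim\lambda\Sigma/L$. Now fix $L$, depending only on $d$, so large that this sum is at most $\lambda\Sigma/4$. Then
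\[
\sum_{k\le N}\sigma_k(F_{N+1})\ge\lambda\Sigma/4\ge\lambda/8.
\]
As $F_{N+1}$ has Lipschitz constant $\lesssim1$, the assertion follows from \eqref{eq:compare} and Lemma~\ref{lem:orlicz}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound we verify the hypothesis of Lemma~\ref{lem:finite}. Let $p_i\sim Q_i$ be as in Theorem~\ref{thm:SF}(a), and put $\bar\nu=\sum_im_iI(Q_i)$. The inequality
\[
\sum_im_iC(x_i,p_i)+\Big\|\sum_im_ip_i-\bar\nu\Big\|\le\sum_im_i\int C(x_i,p)\,Q_i(dp)+\delta
\]
holds in expectation with $\delta\lesssim R_d(\mu)$, and therefore for some outcome. Fix such an outcome. Let $(\kappa_y)_y$ be the kernel of an optimal transport from $\sum_im_ip_i$ to $\bar\nu$ for the distance cost, and set $\pi_i=\int\kappa_y\,p_i(dy)$. Then $\sum_im_i\pi_i=\bar\nu$ and
\[
\sum_im_i\W_1(p_i,\pi_i)\le\sum_im_i\iint|y-y'|\,\kappa_y(dy')\,p_i(dy)=\Big\|\sum_im_ip_i-\bar\nu\Big\|.
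\]
Since $C$ is admissible, the $\pi_i$ are as required.

For the lower bound take $p_i^\pm$ from Theorem~\ref{thm:SF}(b), discarding indices with $m_i=0$. Define an admissible cost by
\[
C(x_i,p):=\min\{\W_1(p,p_i^+),\W_1(p,p_i^-)\}\quad(i\le n),\qquad C(x,p):=\W_1(p,\delta_0)\quad\text{otherwise},
\]
and let $\nu:=\frac12\sum_{i\le n}m_i(p_i^++p_i^-)+(1-\sum_{i\le n}m_i)\delta_0$. The relaxed value \eqref{eq:relaxed} is zero, as $x_i$ may use $p_i^+$ and $p_i^-$ with equal probability. Given $\pi\in\Pi(\mu,\nu)$, let $\eps_i$ be a sign that attains the minimum in $C(x_i,\pi_{x_i})$. The triangle inequality gives
\begin{align*}
\int C(x,\pi_x)\,\mu(dx)&\ge\Big\|\sum_{i\le n}m_ip_i^{\eps_i}+\Big(1-\sum_{i\le n}m_i\Big)\delta_0-\nu\Big\|\\
&=\frac12\Big\|\sum_{i\le n}\eps_im_i(p_i^+-p_i^-)\Big\|\gtrsim R_d(\mu).\qedhere
\end{align*}
\end{proof}

\subsection{Barycentric cost functions}\label{ss:bary}

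Let $C(x,p)=c(x,b(p))$ be admissible. For such costs, an error in the second marginal only has to be tested against convex functions. For $\sigma$ of total mass zero put
\[
[\sigma]:=\sup\{\sigma(f):f\text{ is convex and $1$-Lipschitz}\}.
\]
This functional is subadditive and satisfies $0\le[\sigma]\le\|\sigma\|$. For finite measures $\tau,\tau'$ on $\Y$ of equal mass, the convex Kantorovich--Rubinstein formula states that
\begin{equation}\label{eq:KR}
\min_{\kappa\in\Pi(\tau,\tau')}\int|y-b(\kappa_y)|\,\tau(dy)=[\tau-\tau'],
\end{equation}
see \citet{ABC19} and \citet[equation~(1.8)]{BPRS25}.

\begin{lemma}\label{lem:baryred}
Let $\delta\ge0$. Suppose that, whenever $m_n>0$, $K\ge1$, and each of $\eta_1,\dots,\eta_n$ is uniform on $2^K$ not necessarily distinct points of $\Y$, there are $y_1,\dots,y_n\in\Y$ with
\begin{equation}\label{eq:baryred}
\sum_{i\le n}m_ic(x_i,y_i)+\Big[\sum_{i\le n}m_i(\delta_{y_i}-\eta_i)\Big]\le\sum_{i\le n}m_i\int c(x_i,y)\,\eta_i(dy)+\delta.
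\end{equation}
Then $\gap(C,\mu,\nu)\le\delta$ for every $\nu$.
\end{lemma}

\begin{proof}
Both sides of \eqref{eq:baryred} are continuous in $(y_i,\eta_i)_i$. By density and compactness, the hypothesis extends to arbitrary $\eta_i\in\Pc(\Y)$. Given $Q_1,\dots,Q_n$, apply it to $\eta_i=b_*Q_i$, and put $\tau=\sum_im_i\delta_{y_i}$ and $\tau'=\sum_im_iI(Q_i)$. Jensen's inequality gives $\eta_i(f)\le I(Q_i)(f)$ for convex $f$, and so
\[
[\tau-\tau']\le\Big[\sum_im_i(\delta_{y_i}-\eta_i)\Big].
\]
If $\kappa$ is optimal in \eqref{eq:KR}, then $\pi_i:=\kappa_{y_i}$ satisfies the hypothesis of Lemma~\ref{lem:finite}.
\end{proof}

For $d\ge2$ we need two results on covering numbers. Let $\mathcal N(A,B)$ be the least number of translates of $B$ that cover $A$.
\begin{itemize}
\item Let $\mathcal K$ be the set of convex $1$-Lipschitz functions on $\Y$ that vanish at the origin. By \citet{Br76}, for every $r>0$ it can be covered by $\exp(O(r^{-d/2}))$ balls of radius $r$ in the uniform norm.
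\item Let $B$ be the Euclidean unit ball of $\R^N$. By \citet{AMS04}, there are universal constants $c_1,c_2$ such that $\mathcal N(B,c_1A^\circ)\le\mathcal N(A,B)^{c_2}$ for every symmetric convex body $A\subseteq\R^N$ with polar $A^\circ$.
\end{itemize}
For real $N\ge1$, put $\rho(N)=\log(2N)$ if $d=2$, and $\rho(N)=N^{1-2/d}$ if $d\ge3$.

\begin{lemma}\label{lem:signs}
Let $d\ge2$, and let $y_i,y_i'\in\Y$ and $w_i\in[0,1]$ for $i\le N$. There are signs $\eps_i$ such that $\sigma=\sum_i\eps_iw_i(\delta_{y_i}-\delta_{y_i'})$ satisfies $[\sigma]+[-\sigma]\lesssim\rho(N)$.
\end{lemma}

\begin{proof}
For $r>0$ consider the symmetric convex body
\[
A:=\big\{\big(w_i(g(y_i)-g(y_i'))\big)_{i\le N}:g\in\mathcal K-\mathcal K\big\}+r\sqrt NB.
\]
The first result above gives $\log\mathcal N(A,5r\sqrt NB)\lesssim r^{-d/2}$. By the second, $\sqrt NB$ is covered by $\exp(O(r^{-d/2}))$ translates of $5c_1rNA^\circ$. Take for $r$ a multiple of $N^{-2/d}$ that makes this number at most $2^{N/10}$.

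Since $\{-1,1\}^N\subseteq\sqrt NB$, one translate contains at least $2^{0.9N}$ sign vectors. A Hamming ball of radius $N/4$ has at most $2^{0.82N}$ elements, so two of these vectors differ in more than $N/4$ coordinates. Half their difference is a vector $\eps\in\{-1,0,1\}^N$ that lies in $5c_1rNA^\circ$. Thus
\[
\Big|\sum_i\eps_iw_i\big(f(y_i)-f(y_i')\big)\Big|\lesssim N^{1-2/d}\qquad\text{for all }f\in\mathcal K.
\]
Repeat the argument on the fewer than $3N/4$ indices with $\eps_i=0$, and continue until all indices have a sign. The errors add up to $O(\rho(N))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bary}]
For the upper bounds we verify \eqref{eq:baryred}. We refer to $\sum_im_i\int c(x_i,y)\,\eta_i(dy)$ as the cost of the family $(\eta_i)$.

\emph{Upper bound for $d=1$.} We proceed in stages $N=2^J,\dots,4,2$, where $2^J\ge n$. At the start of stage $N$, at most $2N$ of the $\eta_i$ are mixed. Let $\tau$ be the sum of $m_i\eta_i$ over these indices, and let $M\le2Nm_1$ be its mass. We may assume $M>0$. Choose $0=r_0\le\dots\le r_N=1$ such that each open interval $S=(r_{l-1},r_l)$ satisfies $|S|+\tau(S)/M\le2/N$. On $S$, the convex function $g(r):=\int|y-r|\,\tau(dy)$ lies below its chord by at most
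\[
\tfrac12|S|\,\tau(S)\le\frac{M}{2N^2}\le\frac{m_1}N.
\]
Apply Lemma~\ref{lem:vertex} to the mixed $\eta_i$ and the $N$ functionals $g(r_0),\dots,g(r_{N-1})$. Select an outcome that does not increase the cost, and let $\tau'$ and $g'$ be the updated objects. At most $N$ of the laws are now mixed.

We also have $g'(r_N)=g(r_N)$, since $g(0)+g(1)=M=g'(0)+g'(1)$. Being convex, $g'$ lies below the chords of $g$, and hence $g'\le g+m_1/N$. Every convex $1$-Lipschitz function on $[0,1]$ is, up to a constant, an average of the functions $|\cdot-r|$ with $r\in[0,1]$. Therefore $[\tau'-\tau]\le m_1/N$, and these errors add up to at most $m_1$.

Finally, replace each of the at most two remaining mixed laws by the Dirac mass at its mean. This does not increase the integral of any convex function. A law on an interval of length $h$ has mean absolute deviation at most $h/2$, so each replacement raises the cost by at most $m_1/2$. This proves \eqref{eq:baryred} with $\delta=2m_1$.

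\emph{Equal atoms for $d=1$.} Let $m_1=\dots=m_n$. Take $U$ uniform on $\{1,\dots,n\}$, and let $Y$ have conditional law $\eta_i$ given $U=i$. Cut the law of $Y$ at its quantiles, randomizing at atoms. This yields a variable $U'$, uniform on $\{1,\dots,n\}$, such that the conditional laws of $Y$ given $U'=l$ lie in consecutive intervals of total length $1$. Their means $b_l$ satisfy $\E|Y-b_{U'}|\le1/(2n)$.

By Birkhoff's theorem, the law of $(U,U')$ is an average of laws induced by permutations. Hence some permutation $\varsigma$ satisfies
\[
\frac1n\sum_ic(x_i,b_{\varsigma(i)})\le\E\,c(x_U,b_{U'})\le\E\,c(x_U,Y)+\frac1{2n}.
\]
For $y_i=b_{\varsigma(i)}$, the bracket in \eqref{eq:baryred} vanishes by Jensen's inequality. Multiplying by $nm_1$ proves \eqref{eq:baryred} with $\delta=m_1/2$.

\emph{Upper bound for $d\ge2$.} For $l\ge0$ consider the group of indices with $2^{-l-1}m_1<m_i\le2^{-l}m_1$. It has at most $2^{l+1}/m_1$ elements. We halve the supports in this group in stages $k=K,\dots,1$.

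At the start of stage $k$, each $\eta_i$ in the group is uniform on $2^k$ points. Arrange these points in pairs $(y,y')$ and keep one point of each pair, with doubled mass. Each pair changes $\sum_im_i\eta_i$ by $\pm2^{-k}m_i(\delta_y-\delta_{y'})$. With $w=2^{-k-l}m_1$, there are at most $1/w$ pairs and their weights are at most $w$. Take the signs from Lemma~\ref{lem:signs}, and reverse all of them if they would increase the cost. The resulting change $\sigma$ satisfies $[\sigma]\lesssim w\rho(1/w)$.

At the end, all $\eta_i$ are Dirac masses. Summing over $k\ge1$ and $l\ge0$ proves \eqref{eq:baryred} with $\delta\lesssim m_1\rho(1/m_1)$, which is the bound in (b) and (c).

\emph{Lower bounds.} Write $y^1$ for the first coordinate of $y$, and $e_1$ for the first unit vector. Let
\[
c(x_1,y)=\min\{y^1,1-y^1\},\qquad c(x,y)=y^1\quad(x\ne x_1),\qquad\nu=\Big(1-\frac{m_1}2\Big)\delta_0+\frac{m_1}2\delta_{e_1}.
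\]
The relaxed value is zero. Every $\pi\in\Pi(\mu,\nu)$ satisfies $\int b(\pi_x)^1\,\mu(dx)=m_1/2$. In particular $b(\pi_{x_1})^1\le1/2$, so the cost of $\pi$ is exactly $m_1/2$. Thus $\Gb_d(\mu)\ge m_1/2$ in every dimension.

Now let $\mu$ be uniform on $n$ points, let $\nu$ be Lebesgue measure, and take $c(x,y)=-|y|^2/(2\sqrt d)$, which is $1$-Lipschitz on $\Y$. The relaxed value is $-\int|y|^2\,dy/(2\sqrt d)$, attained by any $P$ carried by Dirac masses. The cost of $\pi\in\Pi(\mu,\nu)$ exceeds it by
\[
\frac1{2\sqrt d}\iint|y-b(\pi_x)|^2\,\pi_x(dy)\,\mu(dx)\ge\frac1{2\sqrt d}\int_\Y\min_{i\le n}|y-b(\pi_{x_i})|^2\,dy\gtrsim n^{-2/d}.
\]
The last step holds because $n$ balls whose radius is a small multiple of $n^{-1/d}$ cover at most half of $\Y$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Acciaio et~al.(2021)]{ABP21}
Acciaio, B., Beiglb\"ock, M., and Pammer, G. (2021). Weak transport for non-convex costs and model-independence in a fixed-income market. \emph{Math. Finance}, 31. arXiv:2011.04274.

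\bibitem[Ajtai et~al.(1984)]{AKT84}
Ajtai, M., Koml\'os, J., and Tusn\'ady, G. (1984). On optimal matchings. \emph{Combinatorica}, 4.

\bibitem[Alibert et~al.(2019)]{ABC19}
Alibert, J.-J., Bouchitt\'e, G., and Champion, T. (2019). A new class of costs for optimal transport planning. \emph{European J. Appl. Math.}, 30.

\bibitem[Artstein et~al.(2004)]{AMS04}
Artstein, S., Milman, V., and Szarek, S.~J. (2004). Duality of metric entropy. \emph{Ann. of Math.}, 159.

\bibitem[Aubin and Ekeland(1976)]{AE76}
Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. \emph{Math. Oper. Res.}, 1.

\bibitem[Backhoff-Veraguas et~al.(2019)]{BBP19}
Backhoff-Veraguas, J., Beiglb\"ock, M., and Pammer, G. (2019). Existence, duality, and cyclical monotonicity for weak transport costs. \emph{Calc. Var. Partial Differential Equations}, 58.

\bibitem[Bansal(2019)]{Ba19}
Bansal, N. (2019). On a generalization of iterated and randomized rounding. In \emph{Proc. 51st ACM Symposium on Theory of Computing}.

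\bibitem[Beck(1981)]{Be81}
Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica}, 1.

\bibitem[Beck and Fiala(1981)]{BF81}
Beck, J. and Fiala, T. (1981). ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3.

\bibitem[Beiglb\"ock et~al.(2025)]{BPRS25}
Beiglb\"ock, M., Pammer, G., Riess, L., and Schrott, S. (2025). The fundamental theorem of weak optimal transport. arXiv:2501.16316.

\bibitem[Bonnans et~al.(2023)]{BLOPW23}
Bonnans, J.~F., Liu, K., Oudjane, N., Pfeiffer, L., and Wan, C. (2023). Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. \emph{SIAM J. Optim.}, 33.

\bibitem[Bronshtein(1976)]{Br76}
Bronshtein, E.~M. (1976). $\eps$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17.

\bibitem[Cassels(1975)]{Ca75}
Cassels, J.~W.~S. (1975). Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem. \emph{Math. Proc. Cambridge Philos. Soc.}, 78.

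\bibitem[Chevallier(2018)]{Ch18}
Chevallier, J. (2018). Uniform decomposition of probability measures: quantization, clustering and rate of convergence. \emph{J. Appl. Probab.}, 55.

\bibitem[Davis(1970)]{Da70}
Davis, B. (1970). On the integrability of the martingale square function. \emph{Israel J. Math.}, 8.

\bibitem[Gozlan et~al.(2017)]{GRST17}
Gozlan, N., Roberto, C., Samson, P.-M., and Tetali, P. (2017). Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.}, 273.

\bibitem[Lov\'asz et~al.(1986)]{LSV86}
Lov\'asz, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7.

\bibitem[Roth(1954)]{Ro54}
Roth, K.~F. (1954). On irregularities of distribution. \emph{Mathematika}, 1.

\bibitem[Shmoys and Tardos(1993)]{ST93}
Shmoys, D.~B. and Tardos, \'E. (1993). An approximation algorithm for the generalized assignment problem. \emph{Math. Programming}, 62.

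\bibitem[Starr(1969)]{St69}
Starr, R.~M. (1969). Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37.

\end{thebibliography}

\end{document}
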